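# Shorter Proximal Steps Can Converge Exponentially Faster from Every Starting Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Gruntkowska and Richtárik (2026) add a trust region to the Proximal Point Method (PPM) and prove linear decrease outside a neighborhood of the solution set. We ask whether, at fixed regularization, a trust region can make a sublinear PPM converge linearly all the way to the minimizer. It can. We construct a convex function on the plane with Lipschitz gradient on which, from every nonoptimal starting point, PPM converges at best polynomially, while radii proportional to the current proximal displacement give linear convergence. We then determine how linear convergence can depend on the constant of proportionality. For real-valued convex objectives, the possible sets of successful constants are exactly the $F_\sigma$ subsets of $(0,1]$. Each is realized by one planar function for all nonoptimal starting points at once. The same characterization holds for the step sizes of classical PPM. The gain is impossible in dimension one, and our examples cannot be made twice differentiable at their minimizer.

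## 1. Introduction

Many algorithms minimize a convex function by repeatedly minimizing a regularized copy of it. Let $f:\mathbb R^d\to\mathbb R$ be convex, with nonempty solution set $\mathcal X_\star$ and optimal value $f_{\inf}$.

**Definition 1.1.** For $\lambda>0$, the proximal map and the displacement are
$$J_\lambda x:=\arg\min_z\Big\{f(z)+\frac\lambda2\|z-x\|^2\Big\},\qquad \phi(\lambda,x):=\|x-J_\lambda x\|.$$

The Proximal Point Method iterates $J_\lambda$ (Rockafellar, 1976). On flat objectives its convergence is sublinear. With this in mind, Li et al. (2026) proposed the trust-region variant
$$x_{k+1}=\arg\min_{\|z-x_k\|\le t_k}\Big\{f(z)+\frac{\lambda_k}2\|z-x_k\|^2\Big\}.\tag{TRPPM}$$

We study the regime $\lambda_k\equiv\lambda>0$, in which the trust region is the only difference from PPM. Li et al. (2026, Section 4.2) fix a minimizer $x_\star$ and define
$$m_f(\varepsilon,\lambda):=\min\big\{\phi(\lambda,x):\ \|x-x_\star\|\le\|x_0-x_\star\|,\ \operatorname{dist}(x,\mathcal X_\star)\ge\varepsilon\big\}.$$
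Let $d_0:=\operatorname{dist}(x_0,\mathcal X_\star)$. They show that a constant radius $t\le m_f(\varepsilon,\lambda)$ contracts the objective gap by $(1+t/d_0)^{-1}$ per step, until the iterates enter the $\varepsilon$-neighborhood of $\mathcal X_\star$.

This factor tends to one as $\varepsilon\to0$. It therefore leaves open whether there is any function on which a trust region alone turns sublinear convergence into linear convergence.

One might expect not. A trust region only shortens the step, and a shortened step never reaches a lower value than the full step from the same point. A gain would seem to require a lucky starting point. We show that it can occur from all starting points simultaneously.

## 2. Contributions

- **Linear versus polynomial convergence.** For each $\lambda>0$ and $\bar\theta\in(0,1)$, we construct a planar convex function with Lipschitz gradient that separates the two methods from every nonoptimal start. PPM eventually has gap at least $k^{-C}$. TRPPM converges linearly whenever $t_k/\phi(\lambda,x_k)$ is at most $\bar\theta$ and bounded away from zero (Theorem 4.2).

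- **All possible dependence on the radius.** For $t_k=\theta\,\phi(\lambda,x_k)$, the set of $\theta\in(0,1]$ giving linear convergence is always $F_\sigma$, that is, a countable union of closed sets. Every such set occurs. The same holds for the set of $\lambda$ for which PPM converges linearly (Theorem 4.4).

- **Limits of the gain.** The radius based on $m_f(\varepsilon,\lambda)$ saves at most a factor $d_0/(d_0-\varepsilon)$ over PPM in reaching the $\varepsilon$-neighborhood. Our separation cannot be realized in dimension one, or with twice differentiability at the minimizer (Proposition 4.14).

Section 3 reviews related work. Section 4 states the results and describes the construction. All proofs are in the appendices.

**Table 1.** What a trust region can gain over PPM with the same $\lambda$.

| Setting | Possible gain |
|---|---|
| $d=1$, any radii | None |
| $t_k\le m_f(\varepsilon,\lambda)$ with $\varepsilon\le d_0/2$ | At most a factor 2 in the time to reach the neighborhood |
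| $d=2$, $t_k$ proportional to $\phi(\lambda,x_k)$ | Polynomial to linear, from every nonoptimal start |

## 3. Perspectives on Linear Convergence

**Trust regions and ball steps.** When its constraint is active, TRPPM minimizes $f$ over a ball, as in Carmon et al. (2020) and Gruntkowska et al. (2025). Richtárik and Li (2026) sharpen the constant-radius contraction of that method to $\exp(-2K^2t^2/d_0^2)$ after $K$ steps. Their Appendix E contains the closest earlier example that we know: from one starting point, a smaller radius terminates in two steps and a larger radius needs three. Our examples change the asymptotic rate, and do so from every starting point.

**Error bounds.** Quadratic growth is equivalent to an error bound and gives linear convergence of proximal methods (Drusvyatskiy and Lewis, 2018). Conversely, a contraction of the distance that is uniform over starting points forces an error bound (Zhang, 2020; Luke et al., 2020). In that uniform sense, linear convergence of PPM does not depend on the step size. In our examples the eventual contraction factor is independent of the starting point, but the time at which it takes effect is not.

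**Prescribed level sets.** Building a convex function from nested convex sets goes back to de Finetti and Fenchel. Bolte et al. (2010) and Bolte and Pauwels (2022) use this approach for many counterexamples. We use it too, and our Hessian formula is a version for circles of the one in Bolte and Pauwels (2022, Proposition 1). Our additions are an exact formula for how a proximal step turns the gradient, and its use to sort trajectories by step length.

## 4. Separation Theory for TRPPM

Every radius $t_k\ge\phi(\lambda,x_k)$ produces the PPM step, so the following parametrization loses nothing.

**Definition 4.1.** A *run* is a TRPPM sequence with $\lambda_k\equiv\lambda>0$ and $t_k=\theta_k\phi(\lambda,x_k)$, where $\theta_k\in(0,1]$. It is *proportional* if $\inf_k\theta_k>0$. It *converges linearly* if $f(x_k)-f_{\inf}=O(q^k)$ for some $q<1$.

PPM is the run with $\theta_k\equiv1$. We write $\mathcal F$ for the class of convex functions $f:\mathbb R^2\to\mathbb R$ with $7$-Lipschitz gradient, unique minimizer $0$, and $f(0)=0$.

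### 4.1. Bounding $\theta_k\le\bar\theta$

**Theorem 4.2.** *For every $\lambda>0$ and $\bar\theta\in(0,1)$ there are $f\in\mathcal F$ and $\eta,C>0$ such that the following hold, with regularization $\lambda$, for every $x_0\ne0$.*

1. *Every proportional run with $\sup_k\theta_k\le\bar\theta$ satisfies $f(x_{k+1})\le(1-\eta\theta_k^2)f(x_k)$ for all large $k$.*
2. *PPM satisfies $f(x_k)\ge k^{-C}$ for all large $k$.*

*There is also a function in $\mathcal F$ for which the two conclusions are exchanged.*

**Remark 4.3 (Explicit radii).** Part 1 does not require computing $\phi$. By Fact B.1, it covers the rule $t_k=\tau\|\nabla f(x_k)\|$ for every $0<\tau\le\bar\theta/(\lambda+7)$.

### 4.2. Fixing $\theta_k\equiv\theta$

We now let the pair $(\lambda,\theta)$ range over one of the sets
$$P=\{\lambda\}\times(0,1]\qquad\text{or}\qquad P=(0,\infty)\times\{1\}.$$
The first varies the trust region at a given regularization. The second varies the step size of PPM.

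**Theorem 4.4.** *Let $P$ be either of these sets.*

1. *For every convex $f:\mathbb R^d\to\mathbb R$ with a minimizer and every $x_0$, the parameters whose run converges linearly form an $F_\sigma$ subset of $P$.*
2. *Let $E\subseteq P$ be $F_\sigma$, and let $\omega_k\to\infty$. There is $f\in\mathcal F$ such that, for every $x_0\neq0$,*
$$\begin{aligned}(\lambda,\theta)\in E&\ \Longrightarrow\ f(x_{k+1})\le\Big(1-\frac{\lambda\theta^2}{16(\lambda+7)^2}\Big)f(x_k)\quad\text{for all large }k,\\(\lambda,\theta)\in P\setminus E&\ \Longrightarrow\ f(x_k)\ge k^{-\omega_k}\quad\text{for infinitely many }k.\end{aligned}$$

With $\omega_k=\log k$, the last inequality excludes linear convergence. The two parts thus give an exact characterization.

**Example 4.5.** Fix $\lambda$. There is one function on which every constant fraction $\theta<1$ gives linear convergence from every start, while PPM is sublinear from every nonoptimal start. On another function, PPM converges linearly exactly when its step size is rational. No function does this for the irrational step sizes, since they do not form an $F_\sigma$ set.

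### 4.3. Functions with circular level sets

Our functions contain infinitely many annular traps. A trap is crossed quickly from one direction and very slowly from the opposite side. Before each trap, the centers of the level circles move so as to turn the gradient, and the amount of turning depends on the step length.

**Definition 4.6.** A *profile* is a pair of continuous, locally piecewise $C^1$ maps $A:(0,\infty)\to(0,1]$ and $W:(0,\infty)\to\mathbb R^2$, with $\|W\|<1$ and $(A,W)=(1,0)$ on $[1,\infty)$. Put $c(r):=\int_0^rW$. Write each $x\ne0$ as
$$x=c(r)+re,\qquad r>0,\quad\|e\|=1,$$
and define
$$f(x):=\int_0^r\rho A(\rho)\,d\rho,\qquad f(0):=0.$$
We call $r$ the *level* of $x$ and $e$ its *normal*. Set $D:=1+\langle W(r),e\rangle$ and $g:=rA(r)/D$. The profile is *admissible* if, for all $r$ and $e$,
$$0\le\partial_rg\le3D,\qquad g\le2rD,\tag{1}$$
with one-sided derivatives at breakpoints.

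**Lemma 4.7 (Convexity).** *The level and the normal are well defined. For an admissible profile, $f\in\mathcal F$ and $\nabla f(x)=ge$.*

Fix a unit vector $p$, called the *axis*, and let $\alpha\in[0,\pi]$ be the angle between $e$ and $p$. The *bearing* of $x$ is
$$w:=\log\tan(\alpha/2)\in[-\infty,\infty].$$
All profiles below are admissible, and a superscript $+$ marks quantities after one step of a run.

**Lemma 4.8 (One step).** *Every step satisfies $0<\log(r/r^+)\le2/\lambda$. Suppose that $W$ is a multiple of $p$ on $[r^+,r]$. Write $c(r^+)-c(r)=bp$ and $s=\|x-x^+\|$. Then $w^+=w+\Delta$, where*
$$\Delta=\log\frac{r+r^++s+b}{r+r^++s-b},\qquad|\Delta|\le\log\frac r{r^+}.\tag{2}$$

The step length enters through the function
$$\kappa(z):=\int_0^1(1-z)^\xi\,d\xi=\frac{z}{-\log(1-z)}.$$
It is positive and strictly decreasing on $[0,1)$, with $\kappa(0)=1$.

**Lemma 4.9 (Drift).** *Let $\lambda\ge\ell>0$ and $|\delta|\le1/10$. Suppose the profile has the constant value $(A,-\delta p)$ on $[r\exp(-2/\ell),r]$. A step from level $r$ with fraction $\theta\in(0,1]$ satisfies*
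$$\Big|\Delta-\delta\,\kappa\Big(\frac{\theta A}{A+\lambda}\Big)\log\frac r{r^+}\Big|\le C_\ell\,\delta^2\log\frac r{r^+},$$
*where $C_\ell$ depends only on $\ell$.*

### 4.4. Tests and gates

Combining several values of $A$ with both signs of $\delta$ produces linear combinations of these drifts. Fix $\underline A\in(0,1/2]$.

**Definition 4.10.** A *test* is a finite list of pairs $(A_i,\beta_i)$ with $A_i\in[\underline A,1]$ and $\beta_i\ne0$. Its *scores* on a proportional run are the numbers
$$\sum_i\beta_i\,\kappa\Big(\frac{\theta^{(i)}A_i}{A_i+\lambda}\Big),\qquad\theta^{(i)}\in[\inf_k\theta_k,\ \sup_k\theta_k].$$
The test *accepts* the run if all scores are at most $-1$. It *rejects* the run if all scores are at least $1$.

**Lemma 4.11 (Separation by tests).** *Let $G$ and $B$ be disjoint compact subsets of either set $P$. Some test accepts all constant-fraction runs with parameters in $G$ and rejects all those with parameters in $B$.*

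The *depth* of a level interval $[r_1,r_2]$ is $\log(r_2/r_1)$. A *layer* is a piece of profile on such an interval that satisfies (1) and equals $(1,0)$ at both ends. Condition (1) is invariant under rescaling $r$, so layers can be rescaled and stacked.

A *buffer* is a layer of depth $2/\ell$ on which $(A,W)\equiv(1,0)$. By Lemma 4.8, a run with $\lambda\ge\ell$ cannot jump over a buffer. By identity (4) in Appendix B, all its iterates in one buffer have the same normal.

**Lemma 4.12 (Gate).** *For every test and every $\ell>0$ there are constants $C$ and $K_0$ with the following property. For each integer $K\ge K_0$ and each axis $p$, there is a layer of depth between $2$ and $C\log K$, called a gate, that begins and ends with a buffer and behaves as follows.*

*Place it in an admissible profile, with inner level $\rho$. Consider a proportional run with $\lambda\ge\ell$ that starts above the gate's outer level. Let $w_{\rm in}$ and $w_{\rm out}$ be its bearings in the first and last buffers.*

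1. *If the run is accepted and $\min\{w_{\rm in},w_{\rm out}\}\le1$, then all its iterates in the gate satisfy $\|x\|\le(8/\underline A)\|\nabla f(x)\|$.*
2. *If the run is accepted and $w_{\rm in}\le1$, then $w_{\rm out}<-1$.*
3. *If the run is rejected and $\max\{w_{\rm in},w_{\rm out}\}\ge-1$, then $f(x_K)\ge\rho^2/14$.*

A gate can misdirect only a run that both enters and leaves close to the line of its axis. Turning the next axis by a right angle removes these exceptions.

**Lemma 4.13 (Stacking).** *Stack gates on consecutive intervals $[\rho_{n+1},\rho_n]$, $n\ge1$, with $\rho_1=1$. Let gate $n$ have test $\mathcal T_n$ and parameters $\ell_n,K_n$, and let consecutive axes be orthogonal. Then $f\in\mathcal F$. Every proportional run with $x_0\ne0$ and $\lambda\ge\ell_n$ for all large $n$ satisfies the following.*

1. *If $\mathcal T_n$ accepts it for all large $n$, then for all large $k$,*
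$$f(x_{k+1})\le\Big(1-\frac{\underline A\lambda\theta_k^2}{8(\lambda+7)^2}\Big)f(x_k).$$
2. *For all large $n$, if both $\mathcal T_n$ and $\mathcal T_{n+1}$ reject it, then $f(x_{K_j})\ge\rho_{j+1}^2/14$ for some $j\in\{n,n+1\}$.*

### 4.5. When the trust region cannot help

**Proposition 4.14.** *Let $f:\mathbb R^d\to\mathbb R$ be convex with a minimizer, and fix $\lambda>0$. Let $(x_k)$ be a run and $(y_k)$ the PPM sequence with $y_0=x_0$.*

1. *Suppose $0<\varepsilon<d_0$ and $t_k\le m_f(\varepsilon,\lambda)$ for all $k$. The first times at which the two sequences are at distance less than $\varepsilon$ from $\mathcal X_\star$ satisfy*
$$N_{\rm PPM}\le\frac{d_0}{d_0-\varepsilon}\,N_{\rm TRPPM}.$$
2. *If $d=1$, then $f(y_k)\le f(x_k)$ for all $k$.*
3. *Suppose $f$ has a unique minimizer, and $\nabla f$ is Lipschitz and differentiable at that minimizer. Then either every proportional run converges linearly, or there is a nonempty open set of starting points from which no run does.*

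Part 1 follows from the classical residual estimate for PPM (Güler, 1991), which we rederive.

## 5. Conclusion

At fixed regularization, a radius based on the smallest displacement over a region gives essentially no gain over PPM. A radius based on the current displacement can turn polynomial convergence into linear convergence from every starting point, and on other functions it can do the reverse. Even with a Lipschitz gradient, the only restriction on the set of successful fractions is that it be $F_\sigma$. These statements concern specially constructed functions, and the onset of the linear rate depends on the starting point.

## A. Notation

Norms are Euclidean and logarithms are natural. We write $e^\perp$ for the rotation of $e$ by $\pi/2$. A point lies in a layer if its level does. The depth of a step is $\log(r/r^+)$. Bearings may be infinite, but their increments $\Delta$ are finite, and adding an increment leaves an infinite bearing unchanged.

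## B. Facts and Lemmas

### B.1. Facts

**Fact B.1.** *Let $f$ be convex with $L$-Lipschitz gradient, unique minimizer $0$, and $f(0)=0$. A step from $x\ne0$ with fraction $\theta$ has length $s=\theta\phi$, where $\phi=\phi(\lambda,x)$. It satisfies $\nabla f(x^+)=\lambda'(x-x^+)$ for some $\lambda'\ge\lambda$. Moreover, $0<\|x^+\|\le\|x\|$, and*
$$\lambda\phi\le\|\nabla f(x)\|\le(\lambda+L)\phi,\qquad f(x)-f(x^+)\ge\lambda s^2\ge\frac{\lambda\theta^2}{(\lambda+L)^2}\|\nabla f(x)\|^2.\tag{3}$$
*Every proportional run converges to $0$.*

*Proof.* An interior solution of the subproblem would equal $J_\lambda x$, which is at distance $\phi\ge\theta\phi$ from $x$. Hence $s=\theta\phi>0$, and the optimality condition gives $\lambda'$. Thus $\nabla f(x^+)\neq0$ and $x^+=J_{\lambda'}x$, so $0<\|x^+\|\le\|x\|$.

Since $\nabla f(J_\lambda x)=\lambda(x-J_\lambda x)$, monotonicity and Lipschitz continuity of $\nabla f$ give the first pair of inequalities. Convexity gives $f(x)-f(x^+)\ge\lambda's^2$, and the second pair follows. On a proportional run the iterates are bounded and (3) gives $\nabla f(x_k)\to0$. Hence $x_k\to0$. ∎

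For a function defined by an admissible profile, Fact B.1 and Lemma 4.7 give $x=x^++se^+$. Therefore
$$re-\big(c(r^+)-c(r)\big)=(r^++s)e^+,\qquad s\le g^+/\lambda.\tag{4}$$

### B.2. Useful lemmas

Call a piece of profile *mild* if
$$\underline A\le A\le1,\qquad|rA'|\le A/2,\qquad\|W\|\le1/10,\qquad r\|W'\|\le1/10.$$

**Lemma B.2 (Mild pieces).** *A mild piece satisfies (1), and its points satisfy $\|x\|\le3g/\underline A$.*

*Proof.* We have $0.9\le D\le1.1$, and
$$\frac{r\,\partial_rg}{g}=1+\frac{rA'}A-\frac{r\langle W',e\rangle}D\in[0,2],\qquad\frac g{rD}=\frac A{D^2}\le\frac32.$$
These imply (1). Since $\|c(r)\|\le r$, we also have $\|x\|\le2r\le2.2\,g/\underline A$. ∎

**Lemma B.3 (Sorter).** *Fix a test and $\ell>0$. For every $S\ge1$ and axis $p$ there is a mild layer of depth $O(S)$, with $W$ a multiple of $p$, that has the following property. When it is placed between two buffers, a proportional run with $\lambda\ge\ell$ that crosses it has total increment at most $-S$ if accepted, and at least $S$ if rejected. The implied constant depends only on the test, $\ell$ and $\underline A$.*

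*Proof.* Let the test have $M$ pairs. Choose $\delta\in(0,1/10]$ with $C_\ell\delta\sum_i|\beta_i|\le1/2$, and let $T>0$. For each $i$, take a *plateau* of depth $T|\beta_i|/\delta$ with constant profile $(A_i,-\delta\operatorname{sign}(\beta_i)p)$.

Join consecutive plateaus to each other, and the two ends to $(1,0)$, by ramps of depth $2+2\log(1/\underline A)$. On each ramp, let $(\log A,W)$ be affine in $\log r$. The resulting layer is mild.

Call a step from level $r$ *regular* if $[r\exp(-2/\ell),r]$ lies in one plateau. Every step has depth at most $2/\ell$. The regular steps of a plateau therefore cover its depth up to a loss of at most $4/\ell$. All other steps between the two buffers have total depth at most
$$C_1:=(M+1)\big(2+2\log(1/\underline A)+4/\ell\big).$$
By (2), they contribute at most $C_1$ in absolute value to the total increment.

Apply Lemma 4.9 to the regular steps. By continuity, the depth-weighted average of $\kappa(\theta_kA_i/(A_i+\lambda))$ on plateau $i$ equals its value at some $\theta^{(i)}\in[\inf\theta_k,\sup\theta_k]$. If the plateau has no regular step, choose $\theta^{(i)}$ arbitrarily in this interval. The total increment then differs from $T$ times the corresponding score by at most
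$$C_\ell\delta T\sum_i|\beta_i|+2C_1\le T/2+2C_1.$$
Taking $T=2S+4C_1$ proves the claim. ∎

We call $S$ the *strength* of the sorter. Replacing $p$ by $-p$ negates bearings and so gives a *reversed sorter*, with the opposite conclusions.

**Lemma B.4 (Trap).** *For every $N\ge2$ and axis $p$ there is a layer of depth between $2$ and $2\log N+3$ on which $W$ is a nonpositive multiple of $p$. If its inner level is $\rho$, its points satisfy:*

1. *If $w\le-\log(2N^2)$, then $\|x\|\le8g/\underline A$.*
2. *If $w\ge0$ and $r\le N\rho$, then $g\le2\rho$.*

*Its outer level is larger than $N\rho$.*

*Proof.* By scaling, take $\rho=1$. For $1\le a\le N^2$ define
$$1+2\nu(a):=\max\{1,\min\{a,N^3/a^2\}\},\qquad h(a):=\int_1^a\nu,\qquad r(a):=a+h(a).$$
At level $r(a)$ put
$$A:=\frac a{r(1+\nu)},\qquad W:=-\frac\nu{1+\nu}\,p.$$
At $a=1$ this equals $(1,0)$. We have $h\le N^2/4+N^2/2$, so $r\le2N^2$. At $a=N^2$ we get $W=0$ and $A\in[1/2,1]$. Append a mild ramp of depth $2$, with $W=0$, that returns $A$ to $1$. The bounds on the depth and the outer level follow, and Lemma B.2 handles the ramp.

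*Admissibility.* Let $\chi:=1-\cos\alpha\in[0,2]$. Since $dr/da=1+\nu$,
$$D=\frac{1+\nu\chi}{1+\nu},\qquad g=\frac a{1+\nu\chi},\qquad\frac{\partial_rg}D=\frac{1+\nu\chi-a\nu'\chi}{(1+\nu\chi)^3}.$$
On the intervals $[1,N]$, $[N,N^{3/2}]$ and $[N^{3/2},N^2]$, the quantity $a\nu'$ equals $\nu+\tfrac12$, $-(1+2\nu)$ and $0$, respectively. The last numerator is then $1-\chi/2$, $1+\chi+3\nu\chi$ and $1$. Each lies in $[0,3(1+\nu\chi)]$, which proves the first part of (1).

The inequality $a(1+\nu)\le2r$ holds at $a=1$. It persists because $1+\nu+a\nu'\le2(1+\nu)$. Hence $g/(rD)\le a(1+\nu)/r\le2$.

*Part 1.* Here $\sin(\alpha/2)\le\tan(\alpha/2)\le1/r$, so $\chi\le2/r^2$ and $\|e-p\|\le2/r$. Since $2\nu\le a\le r$ and $r\ge1$, we get $\nu\chi\le1$ and $g\ge a/2$. Also $c(r)=c(1)-hp$, so
$$x=c(1)+ap+r(e-p),\qquad\|x\|\le1+a+2\le4a\le8g.$$

*Part 2.* Here $\chi\ge1$ and $a\le N$. Thus $g\le a/(1+\nu)=2a/(1+a)\le2$. ∎

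## C. Proofs of Lemmas and Theorems

### C.1. Proof of Theorem 4.2

Let $z_1:=1/(1+\lambda)$, and choose $\mu$ with $\kappa(z_1)<\mu<\kappa(\bar\theta z_1)$. Choose $\underline A\in(0,1/2]$ so small that $z_2:=\underline A/(\underline A+\lambda)$ satisfies $\mu\kappa(z_2)>\kappa(z_1)$.

Consider the test with pairs $(1,-\beta)$ and $(\underline A,\beta\mu)$, where $\beta>0$. On a proportional run with $\sup\theta_k\le\bar\theta$, its scores are at most
$$\beta\big(\mu-\kappa(\bar\theta z_1)\big)<0.$$
On PPM its score is
$$\beta\big(\mu\kappa(z_2)-\kappa(z_1)\big)>0.$$
For large $\beta$, it therefore accepts the former runs and rejects PPM.

Apply Lemma 4.13 with this test in every gate, with $\ell_n=\lambda$, and with $K_n=K^{2^n}$ for a large integer $K$. Part 1 follows at once.

For part 2, let $C$ be the constant of Lemma 4.12. Then
$$\log(1/\rho_{n+1})\le C\sum_{j\le n}\log K_j\le2C\log K_n.$$
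Given a large $k$, choose $n$ with $K_{n-1}<k\le K_n$. Objective values decrease along the run, and $K_{n+1}=K_{n-1}^4$. Lemma 4.13(2) therefore gives
$$f(x_k)\ge\frac{\rho_{n+2}^2}{14}\ge\frac{K_{n+1}^{-4C}}{14}\ge\frac{k^{-16C}}{14}.$$
Enlarging the exponent absorbs the factor $14$. Replacing $\beta$ by $-\beta$ exchanges acceptance and rejection, and hence exchanges the two conclusions. ∎

### C.2. Proof of Theorem 4.4

*Part 1.* The displacement is jointly continuous in $(\lambda,x)$. The subproblem has a continuous objective, a continuously varying compact feasible set, and a unique solution. By the maximum theorem and induction, each $x_k$ is continuous in $(\lambda,\theta)$. The set in question is
$$\bigcup_{j\ge2}\ \bigcap_{k\ge0}\big\{(\lambda,\theta)\in P:\ f(x_k)-f_{\inf}\le j(1-1/j)^k\big\},$$
which is $F_\sigma$.

*Part 2.* Identify $P$ with an interval. In the first case put $P_n=[1/n,1]$ and $\ell_n=\lambda$. In the second put $P_n=[1/n,n]$ and $\ell_n=1/n$.

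We use a standard device from the study of convergence sets of continuous functions. Write $E=\bigcup_{j\ge1}E_j$ with increasing compact sets $E_j$. Let $\psi_j:=\min\{1,\operatorname{dist}(\cdot,E_j)\}$, with $\psi_j\equiv1$ if $E_j$ is empty. For $i\ge0$ and $j\ge1$, define disjoint closed subsets of $P$ by
$$B_{ij}:=\{2^{-i-1}\le\psi_j\le2^{-i}\},\qquad G_{ij}:=\{\psi_j\notin(2^{-i-2},2^{-i+1})\}.$$

A point of $E$ has $\psi_j=0$ for all large $j$. For each remaining $j$, it lies outside $G_{ij}$ for at most three values of $i$. Hence it belongs to all but finitely many $G_{ij}$. A point outside $E$ has $\psi_j\in(0,1]$ for every $j$, so it belongs to infinitely many $B_{ij}$.

List the pairs $(i,j)$ so that each occurs exactly twice, in consecutive positions. Take $\underline A=1/2$. If $(i,j)$ is in position $n$, use Lemma 4.11 to choose a test $\mathcal T_n$ that accepts $G_{ij}\cap P_n$ and rejects $B_{ij}\cap P_n$. A parameter in $E$ is then accepted for all large $n$. A parameter outside $E$ is rejected by infinitely many pairs of consecutive tests.

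Choose the gates inductively. Lemma 4.12 gives $\rho_{n+1}\ge\rho_nK_n^{-C_n}$, where $\rho_n$ and $C_n$ do not depend on $K_n$. Since $\omega_k\to\infty$, we can take $K_n\ge n$ so large that
$$\rho_{n+1}^2/14\ge K_n^{-\omega_{K_n}}.$$
Both conclusions now follow from Lemma 4.13. ∎

### C.3. Proof of Lemma 4.7

Let $x\ne0$. Since $\|W\|<1$, the continuous function $r\mapsto r-\|x-c(r)\|$ is strictly increasing. It is negative at $0$ and tends to infinity, so it has exactly one zero. Each disc with center $c(r)$ and radius $r$ contains $0$ in its interior. Hence $r(x)\to0$ as $x\to0$, and $f$ is continuous at $0$. Clearly $f>0$ elsewhere.

The implicit function theorem gives $\nabla r=e/D$, and so $\nabla f=ge$. By (1), $g\le4r$, which tends to zero at the origin. Thus $f\in C^1(\mathbb R^2)$.

Let $\vartheta$ be a local polar angle of $e$. From $dx=(W+e)\,dr+re^\perp d\vartheta$ we obtain
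$$\nabla\vartheta=\frac vr,\qquad v:=e^\perp-\frac{\langle W,e^\perp\rangle}D\,e.$$
Also $\partial_\vartheta g=-g\langle W,e^\perp\rangle/D$. Away from the breakpoint circles, it follows that
$$\nabla^2f=\frac{\partial_rg}D\,ee^\top+\frac gr\,vv^\top.$$
Now $\|v\|^2=\|e+W\|^2/D^2\le2/D$. By (1), the Hessian is positive semidefinite with trace at most $3+4=7$.

A segment that avoids $0$ meets the breakpoint circles in finitely many points. Along it, $\nabla f$ is therefore monotone and $7$-Lipschitz. Continuity extends both properties to all segments. ∎

### C.4. Proof of Lemma 4.8

By (3), $r^+<r$. On the segment from $x^+$ to $x=x^++se^+$, monotonicity gives $\langle\nabla f,e^+\rangle\ge g^+>0$. The segment thus avoids $0$, and along it (1) yields
$$\|\nabla\log r\|=\frac1{rD}\le\frac2g\le\frac2{g^+}.$$
By (4), $\log(r/r^+)\le2s/g^+\le2/\lambda$.

Put $R:=r^++s$ and $u:=r\cos\alpha$. Identity (4) reads $re-bp=Re^+$, so
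$$R\sin\alpha^+=r\sin\alpha,\qquad R\cos\alpha^+=u-b.$$
If $\alpha\in\{0,\pi\}$, then $\alpha^+=\alpha$ because $|b|<r$. Otherwise, the two half-angle formulas for the tangent give
$$\frac{\tan(\alpha^+/2)}{\tan(\alpha/2)}=\frac{r+u}{R+u-b}=\frac{R-u+b}{r-u}.$$
Adding the numerators and the denominators shows that this ratio equals $(r+R+b)/(r+R-b)$.

Finally, $|b|\le r-r^+$ gives $\exp|\Delta|\le(2r+s)/(2r^++s)\le r/r^+$. ∎

### C.5. Proof of Lemma 4.9

By Lemma 4.8, both the step and the full proximal step from the same point stay where the profile is constant. Here $b=\delta(r-r^+)$. Taking norms in (4) gives $|r^++s-r|\le|b|$, so
$$s=(r-r^+)(1+O(\delta)).\tag{5}$$

Let $\hat r$ be the level of $J_\lambda x$. Applying (5) to the full step gives $r-\hat r=\phi\,(1+O(\delta))$. Also
$$\lambda\phi=\|\nabla f(J_\lambda x)\|=A\hat r\,(1+O(\delta)).$$
Therefore $r=(1+\lambda/A)\,\phi\,(1+O(\delta))$. With $z:=A/(A+\lambda)$ and $s=\theta\phi$, (5) becomes
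$$u:=1-r^+/r=\theta z\,(1+O(\delta)).$$

Substituting $b=\delta ur$ and $r+r^++s=2r(1+O(\delta))$ into (2) gives
$$\Delta=\delta u\,(1+O(\delta))=\delta\,\kappa(u)\,(1+O(\delta))\log(r/r^+).$$
All constants so far are absolute. Since $u\le1-\exp(-2/\ell)$ and $\theta z\le1/(1+\ell)$, both numbers lie in a compact subinterval of $[0,1)$ that depends only on $\ell$. The function $\kappa$ is Lipschitz there, so $\kappa(u)=\kappa(\theta z)+O_\ell(\delta)$. ∎

### C.6. Proof of Lemma 4.11

Let $Q:=G\cup B$, which we may assume is nonempty. We show that the functions $\kappa(\theta A/(A+\lambda))$, for $A\in[1/2,1]$, span a dense subspace of $C(Q)$. Approximating within $1$ the continuous function equal to $-2$ on $G$ and $2$ on $B$ then gives the test.

By the Hahn–Banach and Riesz theorems, it suffices to show that a finite signed measure $\mu$ on $Q$ that annihilates these functions is zero.

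*Fixed $\lambda$.* The function $z\mapsto\int\kappa(\theta z)\,d\mu(\theta)$ is holomorphic in the unit disc and vanishes on an interval. Hence all its Taylor coefficients vanish:
$$(-1)^n\int_0^1\binom\xi n\,d\xi\ \int\theta^n\,d\mu(\theta)=0,\qquad n\ge0.$$

*Fixed $\theta=1$.* The function $A\mapsto\int\!\int_0^1(1+A/\lambda)^{-\xi}\,d\xi\,d\mu(\lambda)$ is holomorphic for $\operatorname{Re}A>-\min_Q\lambda$ and vanishes on $[1/2,1]$. Hence
$$\int_0^1\binom{-\xi}n\,d\xi\ \int\lambda^{-n}\,d\mu(\lambda)=0,\qquad n\ge0.$$

Neither binomial coefficient has a zero in $0<\xi<1$, so the integrals in $\xi$ are nonzero. Thus $\mu$ annihilates all polynomials in $\theta$ or in $1/\lambda$, respectively. By the Weierstrass theorem, $\mu=0$. ∎

### C.7. Proof of Lemma 4.12

Choose $K_0\ge2$ such that $\ell(K^2-1)/2\ge K+1$ for all $K\ge K_0$. Put
$$N:=K^2,\qquad\Lambda:=2\log N+3+4/\ell.$$
From the outside inward, the gate consists of

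> buffer, sorter, buffer, trap, buffer, reversed sorter, buffer.

The trap is that of Lemma B.4 with parameter $N$. The reversed sorter has strength $2\Lambda+1$. Let $H$ be its depth together with its two adjacent buffers. The first sorter has strength $2\Lambda+H+3$. By Lemmas B.3 and B.4, the total depth is at least $2$ and is $O(\log K)$.

The run converges to $0$ and so visits all four buffers. Denote its bearings there by $w_{\rm in},w_1,w_2,w_{\rm out}$. Call the trap together with its two adjacent buffers the *core*. The core has depth at most $\Lambda$. By (2), the total increment between any two iterates in it is at most $\Lambda$ in absolute value.

*Part 1.* For an accepted run,
$$w_1\le w_{\rm in}-(2\Lambda+H+3),\qquad w_2\le w_{\rm out}-(2\Lambda+1).$$
The hypothesis gives $\min\{w_1,w_2\}\le-2\Lambda$. Every iterate in the core then has $w\le-\Lambda\le-\log(2N^2)$. Lemma B.4(1) applies in the trap, and Lemma B.2 applies in the rest of the gate.

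*Part 2.* By (2), $w_{\rm out}\le w_1+\Lambda+H\le w_{\rm in}-\Lambda-3<-1$.

*Part 3.* For a rejected run,
$$w_1\ge w_{\rm in}+2\Lambda+H+3,\qquad w_2\ge w_{\rm out}+2\Lambda+1.$$
The hypothesis gives $\max\{w_1,w_2\}\ge2\Lambda$. Every iterate in the core therefore has $w\ge0$, that is, $\langle p,e\rangle\le0$. Steps within the core have $b\ge0$. Taking the inner product of (4) with $e$ gives $r\le r^++s$, so
$$r-r^+\le s\le g^+/\lambda.$$

Let $\rho'$ be the inner level of the trap. Let $x_i$ be the last iterate with level above $N\rho'$, and $x_j$ the first with level below $\rho'$. Both lie in the core. Each of $x_{i+1},\dots,x_j$ has $g\le2\rho'$, by Lemma B.4(2) in the trap and because $g=r$ in the buffer. Each of these steps lowers the level by at most $2\rho'/\ell$, so
$$j-i\ge\ell(N-1)/2\ge K+1.$$
Consequently $x_K$ has level at least $\rho'\ge\rho$.

On the circle of level $\rho$ we have $\|\nabla f\|=\rho$. Every $f\in\mathcal F$ satisfies $f\ge\|\nabla f\|^2/14$, and our $f$ increases with the level. Hence $f(x_K)\ge\rho^2/14$. ∎

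### C.8. Proof of Lemma 4.13

Each gate has depth at least $2$, so $\rho_n\to0$. Extended by $(1,0)$ above level $1$, the stack is an admissible profile. Lemma 4.7 gives $f\in\mathcal F$, and Lemma 4.12 applies to the run in all sufficiently late gates.

Write $w^n_{\rm in}$ and $w^n_{\rm out}$ for its bearings in gate $n$, measured from that gate's axis. The last buffer of gate $n$ is adjacent to the first buffer of gate $n+1$, so the run has the same normal in both. If $|w^n_{\rm out}|>1$, this normal is within $\pi/4$ of the line of the axis, because $\exp(-1)<\tan(\pi/8)$. Its angle with the next axis then lies in $(\pi/4,3\pi/4)$. Thus
$$|w^n_{\rm out}|>1\ \Longrightarrow\ |w^{n+1}_{\rm in}|<1.\tag{6}$$

*Part 1.* Consider a tail of gates that all accept the run. By Lemma 4.12(2) and (6), once $w^n_{\rm in}\le1$ holds, it holds in every later gate. If the hypothesis of Lemma 4.12(1) fails in gate $n$, then $w^n_{\rm out}>1$, and (6) gives $w^{n+1}_{\rm in}\le1$. The hypothesis therefore fails at most once in this tail.

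For all large $k$, convexity now gives
$$f(x_k)\le\|x_k\|\,\|\nabla f(x_k)\|\le(8/\underline A)\|\nabla f(x_k)\|^2.$$
Combining this with (3) proves the claim.

*Part 2.* If $w^n_{\rm out}\ge-1$, apply Lemma 4.12(3) to gate $n$. Otherwise (6) gives $w^{n+1}_{\rm in}\ge-1$, and it applies to gate $n+1$. ∎

### C.9. Proof of Proposition 4.14

*Part 1.* Put $m:=m_f(\varepsilon,\lambda)$. The steps of TRPPM have length at most $m$, so $N_{\rm TRPPM}\ge(d_0-\varepsilon)/m$.

Suppose $y_0,\dots,y_{n-1}$ are at distance at least $\varepsilon$ from $\mathcal X_\star$. PPM does not increase the distance to any minimizer, so $s_j:=\|y_j-y_{j-1}\|\ge m$ for $1\le j\le n$. Since $f(y_{j-1})-f(y_j)\ge\lambda s_j^2$, we get $f(y_j)-f_{\inf}\ge\lambda(n-j)m^2$.

Let $\bar x$ be the minimizer nearest to $x_0$. The subgradient inequality at $y_j$ gives
$$\|y_{j-1}-\bar x\|^2-\|y_j-\bar x\|^2\ge s_j^2+\frac2\lambda\big(f(y_j)-f_{\inf}\big)\ge\big(1+2(n-j)\big)m^2.$$
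Summing over $j$ yields $d_0^2\ge n^2m^2$. Hence $N_{\rm PPM}\le d_0/m$.

*Part 2.* The claim is trivial if $x_0$ is optimal. Otherwise, by symmetry, assume $x_0>\bar x:=\max\mathcal X_\star$. The map $J_\lambda$ is nondecreasing, and a step from $x\ge\bar x$ satisfies $\bar x\le J_\lambda x\le x^+\le x$. Induction gives $\bar x\le y_k\le x_k$. The claim follows because $f$ is nondecreasing on $[\bar x,\infty)$.

*Part 3.* Normalize so that the minimizer is $0$ and $f(0)=0$. Then $\nabla f(x)=Hx+o(\|x\|)$ with $H$ symmetric and positive semidefinite. If $H\succ0$, then $f\le C\|\nabla f\|^2$ near $0$, and Fact B.1 gives linear convergence of every proportional run.

Suppose $H$ is singular, and write $x=(u,v)\in\ker H\oplus\operatorname{range}H$. By Fact B.1, each step satisfies
$$x=x^++\gamma(Hx^++\xi),\qquad0<\gamma\le1/\lambda,\qquad\|\xi\|\le\zeta\|x^+\|,$$
where $\zeta\to0$ as $x\to0$.

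We claim that the cone $\|v\|\le\|u\|$, intersected with a small ball around $0$, is invariant under every step. The ball is invariant by Fact B.1, and the cone is the whole space if $H=0$. Otherwise let $\sigma$ be the least positive eigenvalue of $H$, and take the ball so small that $4\zeta\le\sigma$. If $\|v^+\|>\|u^+\|$, then $\|x^+\|\le2\|v^+\|$, and
$$\|v\|-\|u\|\ge\|v^+\|-\|u^+\|+\gamma(\sigma-4\zeta)\|v^+\|>0.$$
This proves the claim.

Start at a point of this ball with $\|v_0\|<\|u_0\|$. Every step then satisfies $\|u_k\|\le(1+2\zeta_k/\lambda)\|u_{k+1}\|$, so $u_k\ne0$ for all $k$. If the run converged linearly, the bound $\lambda\|x_k-x_{k+1}\|^2\le f(x_k)$ would make $\|x_k\|$ decay geometrically. But then $\zeta_k\to0$ and $\liminf_k\|u_{k+1}\|/\|u_k\|\ge1$, which is a contradiction. ∎
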